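# Structuring Causal Trees by Merging

Claude

*Autonomous unpublished manuscript*

Pearl and Tarsi showed that a tree of binary random variables can be recovered from the distribution of its leaves. This paper gives a short, self-contained proof. The tree is assumed nondegenerate: hidden nodes have at least three neighbors, adjacent variables are dependent, and no two adjacent hidden variables determine each other. One identity assigns each hidden node a height that can be read from three leaf correlations. Given these heights, the trees on two sets of leaves are merged by a single recursive rule. The rule proves both that pairwise correlations determine the topology and that it can be found quickly. One third moment per hidden node then yields all the parameters, up to complementation of hidden variables. With exact probabilities and unit-cost real arithmetic, the reconstruction takes deterministic time $O(kn\log n)$ for $n$ leaves and maximum degree $k$. A brief further argument sharpens this to $O(kn\log_k n)$.

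## 1. Introduction: Hidden Causes, Correlations, and Merging

Thermometers scattered through a building tend to agree, and those in one room agree best. We explain this by quantities that none of them reports directly: the temperature of a room, of a floor, of the building. These quantities form a tree with the instruments at its leaves, and it is natural to ask whether the readings alone reveal that tree.

For binary variables, Pearl and Tarsi (1986) proved that they do. Their argument solves the latent-structure equations for three variables, derives a test for the four possible topologies on four leaves, and inserts the leaves one at a time by searching through balanced separators. It then obtains the interior parameters by inverting matrices, working inward from the leaves. For bounded degree it uses $O(n\log n)$ tests. The work of finding the separators is not counted.

Both halves of that argument have been revisited. On the probabilistic side, Chang (1996) proved identifiability for larger state spaces, Zwiernik and Smith (2012) gave moment formulas for the binary parameters, and Zwiernik (2012) used correlations and skewnesses as coordinates. Uniqueness of the topology is now usually deduced from the uniqueness theorem for tree metrics (Buneman, 1971; see Zwiernik, 2017). The identities of Section 3 belong to this line of work, and our height is a multiplicative form of the Farris transform (see Semple and Steel, 2003).

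On the algorithmic side, Kannan *et al.* (1996) obtained running time $O(n\log n)$ for binary trees. Brodal *et al.* (2001) reached $O(kn\log_k n)$ by maintaining separator trees under insertions. The randomized methods of Emamjomeh-Zadeh and Kempe (2018) and Devroye *et al.* (2024) bound the expected number of queries. The closest predecessor of our procedure is that of Lingas *et al.* (1999). The strategy of building the tree by merging, and the bound $O(kn)$ for one merge, are theirs. They work with experiments that report only the shape of a triplet of leaves.

The simplification offered here comes from keeping the numerical values that such experiments discard. With heights in hand, the root of a merged tree is identified by the largest of three numbers, and its subtrees by one inequality, much as in the union of two compressed tries. Every recursive call creates exactly one node of the answer. Correctness is therefore one induction, and the running time is a count of edges. The proof uses no classification of quartets, separators, random sampling, matrix inversion, or theorem on tree metrics, and it assumes none of the results cited above.

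Section 2 fixes the model. Section 3 shows what three leaves reveal about their center, and Section 4 gives the procedure and completes the proof. The two appendices are supplements on which that proof does not depend. The first rederives the test for star decomposability, and the second shows that the same procedure attains the time bound of Brodal *et al.*

## 2. Problem Definition and Nomenclature

Let $T$ be a tree with leaves $x_1,\dots,x_n$, where $n\ge 3$. Its internal nodes are called *hidden*, and each has between $3$ and $k$ neighbors. Every node carries a binary random variable, denoted by the same letter. We root $T$ at the leaf $x_1$, write $F(v)$ for the parent of $v$, and put $L=\{x_2,\dots,x_n\}$.

A distribution $P(x_1,\dots,x_n)$ is *tree decomposable* if it is the marginal of a distribution

$$P_T=P(x_1)\prod_{v\ne x_1}P\bigl(v\mid F(v)\bigr), \tag{1}$$

called an *extension* of $P$. Once the value of a node $v$ is fixed, each factor involves at most one component of $T-v$. These components are therefore mutually independent given $v$.

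Write $\rho_{uv}$ for the correlation of $u$ and $v$. An extension is *nondegenerate* if

(a) no variable is constant, and $\rho_{uv}\neq0$ on every edge;

(b) $|\rho_{uv}|<1$ on every edge joining two hidden nodes.

These conditions are implicit in Pearl and Tarsi (1986), and neither can simply be dropped. Mutually independent leaves fit any tree, and an edge violating (b) can be contracted without changing $P$. If no two leaves are independent, every extension satisfies (a) and becomes nondegenerate after such contractions. We allow negative correlations, zero transition probabilities, and leaves that coincide with their hidden neighbors.

The problem is to recover $T$ and $P_T$ from $P$. One step is an arithmetic operation, a comparison, a square root, a pointer operation, or the reading of an exact joint probability of at most three leaves. We shall establish the three assertions of Pearl and Tarsi for nondegenerate extensions: the correlations determine $T$; the extension is unique up to complementing hidden variables; and, for fixed $k$, it can be found in $O(n\log n)$ steps. The restriction to fixed $k$ in the last assertion is also theirs (see their Appendix II).

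## 3. Triplets and Their Centers

Shift and scale every variable to have mean $0$ and variance $1$. Then $\rho_{uv}=E[uv]$, and complementing a variable changes its sign. Put $\gamma_v=E[v^3]$.

If $v$ has the values $t,t'$, then $(v-t)(v-t')=0$. Taking expectations, before and after multiplying by $v$, gives $tt'=-1$ and $t+t'=\gamma_v$. Thus the values of $v$ are the roots of

$$t^2-\gamma_v t-1=0, \tag{2}$$

and the indicator of the event $v=t$ is $(1+tv)/(1+t^2)$. This expression for the indicator gives, in turn,

$$P(v=t)=\frac1{1+t^2},\qquad E[u\mid v]=\rho_{uv}\,v,\qquad P(v=t\mid u=s)=\frac{1+\rho_{uv}\,st}{1+t^2} \tag{3}$$

for any nodes $u,v$. So it suffices to find the tree, the third moment of each node, and the correlation on each edge.

If $v$ lies on the path from $u$ to $u'$, conditioning on $v$ and using (3) gives $\rho_{uu'}=\rho_{uv}\rho_{vu'}$. In particular, the correlations $r_v=\rho_{x_1v}$ with the root satisfy

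$$r_{x_1}=1,\qquad r_v=r_{F(v)}\,\rho_{F(v)v}. \tag{4}$$

By (a), none of them vanishes. We complement hidden variables as needed to make $r_w>0$ for every hidden $w$. Define the *height* of a hidden node by $h(w)=r_w^2$, and give the leaves in $L$ height $0$. By (4) and (b), a hidden node is strictly higher than each of its children.

Now take distinct $x,y\in L$, and let $w=x\wedge y$ be their deepest common ancestor. This node is hidden, and $x_1,x,y$ lie in different components of $T-w$. Conditioning on $w$ gives

$$r_x=r_w\rho_{wx},\qquad r_y=r_w\rho_{wy},\qquad \rho_{xy}=\rho_{wx}\rho_{wy},\qquad E[x_1xy]=r_w\rho_{wx}\rho_{wy}\gamma_w .$$

All the correlations here are nonzero, so we may divide and obtain:

**Lemma 1.** *In a nondegenerate extension, heights strictly decrease along every downward path from a hidden node. For distinct $x,y\in L$, the node $w=x\wedge y$ satisfies*

$$h(w)=\frac{r_xr_y}{\rho_{xy}},\qquad \gamma_w=\frac{E[x_1xy]}{r_w\,\rho_{xy}}. \tag{5}$$

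Thus $h(x\wedge y)$ can be computed in $O(1)$ steps from three leaf correlations, before anything is known about the tree.

## 4. A Tree-Merging Procedure

A *branch* of a hidden node $w$ is the set of leaves at or below one child of $w$. For nonempty $S\subseteq L$, let $\operatorname{top}(S)$ be the deepest common ancestor of $S$, with $\operatorname{top}(\{x\})=x$.

Define a labeled tree $T(S)$ as follows. If $S=\{x\}$, it is the leaf $x$, labeled $0$. Otherwise, with $w=\operatorname{top}(S)$, it has a root labeled $h(w)$, whose subtrees are the trees $T(S\cap C)$ for the branches $C$ of $w$ that meet $S$. There are at least two such branches.

The tree $T(L)$ is just $T-x_1$, labeled by heights. We build it by splitting $L$ into halves, building the tree of each half recursively, and merging the two results. Each stored node holds its label, its list of children, and one leaf at or below it, called its *representative*. The representative of a tree is that of its root.

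**Procedure merge**$(T(A),T(B))$, for disjoint nonempty $A,B\subseteq L$.

1. Let $x,y$ be the representatives of the two trees. Let $H$ be the largest of the two root labels and $h(x\wedge y)$.
2. Remove each of the two roots whose label is $H$. What remains of each input is a list of one or more trees, called its *pieces*.
3. Pair a piece of $T(A)$ with a piece of $T(B)$ whenever their representatives $x',y'$ satisfy $h(x'\wedge y')<H$. Replace each pair by its **merge**.
4. Return a new root, with label $H$ and representative $x$, whose subtrees are the merged pairs and the unpaired pieces.

**Lemma 2.** *For a nondegenerate extension, the procedure returns $T(A\cup B)$.*

*Proof.* We use induction on $|A\cup B|$. Let $w=\operatorname{top}(A\cup B)$. The nodes $\operatorname{top}(A)$, $\operatorname{top}(B)$, and $x\wedge y$ lie at or below $w$, and at least one of them equals $w$. Otherwise $A$ and $B$ would each lie in a single branch of $w$, and $x,y$ would share a branch, which would put all of $A\cup B$ in one branch. Hence $H=h(w)$ by Lemma 1.

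It follows that step 2 removes the root of $T(A)$ exactly when $\operatorname{top}(A)=w$. Whether it does or not, the pieces of $T(A)$ are the trees $T(A\cap C)$ for the branches $C$ of $w$ that meet $A$. The same holds for $B$.

By Lemma 1 again, $h(x'\wedge y')<H$ exactly when $x'$ and $y'$ share a branch of $w$. So step 3 pairs $T(A\cap C)$ with $T(B\cap C)$ whenever both exist, and forms no other pairs. Since $(A\cup B)\cap C$ is a proper subset of $A\cup B$, their merge is $T((A\cup B)\cap C)$ by induction. An unpaired piece already has this form. Step 4 therefore returns $T(A\cup B)$. ∎

*Complexity Analysis*

A call whose new root has $c$ children handles at most $c\le k$ pieces on each side. Apart from its recursive calls, it takes $O(c^2)=O(kc)$ steps. The calls within one merge create distinct nodes of $T(A\cup B)$. That tree has fewer than $2|A\cup B|$ edges, since each internal node has at least two children. One merge therefore takes $O(k|A\cup B|)$ steps. The halving has at most $\lceil\log_2 n\rceil$ levels, and the sets on each level are disjoint. Thus $T(L)$ is built in $O(kn\log n)$ steps, and attaching $x_1$ to its root gives $T$.

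*The Parameters*

For a leaf $x$, the numbers $r_x$ and $\gamma_x$ are read from $P$. For a hidden node $w$, the label gives $r_w=\sqrt{h(w)}$. The representatives $x,y$ of two of its children satisfy $x\wedge y=w$, so (5) gives $\gamma_w$. Equation (4) now gives the edge correlations, (2) gives the values of each variable, and (3) gives every factor of (1). The positive root of (2) corresponds to the original value $1$. All of this takes $O(n)$ steps.

The computation consults only $P$, and the part that builds $T$ consults only the correlations. Yet it reproduces *any* nondegenerate extension of $P$, once the hidden variables of that extension are complemented to make $r_w>0$. Any two such extensions must therefore agree, and we have proved:

**Theorem 1.** *Let $P$ be a distribution of $n\ge3$ binary variables with a nondegenerate extension $P_T$ on a tree of maximum degree $k$. Among nondegenerate extensions, the tree $T$ is determined by the pairwise correlations of the leaves, and $P_T$ is determined by $P$ up to renaming and complementing hidden variables. Both can be computed deterministically in $O(kn\log n)$ steps from exact probabilities of at most three leaves. For bounded degree this is $O(n\log n)$.*

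## 5. Conclusions and Open Questions

The reconstruction theorem for nondegenerate binary-valued trees follows from the identities (5) and one merging rule. The resulting bound covers all the work, including bookkeeping and the calculation of parameters, and the procedure need not know $k$.

Like the original method, this one requires exact data from a true tree model, since step 2 tests heights for equality. With sampled data, a representative far from the node it represents gives a poor estimate of the height. We do not know whether representatives can be chosen so as to give good statistical guarantees while keeping the procedure this short.

## Appendix I: A Test for Star Decomposability

Theorem 1 assumes that an extension exists. For three variables, where an extension is a *star decomposition*, Pearl and Tarsi also give a test for existence (see also Zwiernik and Smith, 2011). When the correlations are nonzero, this test follows from Section 3. A star decomposition then forces $\rho_{12}\rho_{13}\rho_{23}>0$, so after complementing variables we may suppose that all three correlations are positive.

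For $\{i,j,l\}=\{1,2,3\}$, put $a_i=(\rho_{ij}\rho_{il}/\rho_{jl})^{1/2}$, so that $a_ia_j=\rho_{ij}$. Use (2) and (3) to define a standardized binary variable $w$ with third moment $E[x_1x_2x_3]/(a_1a_2a_3)$. For values $s$ of $x_i$ and $t$ of $w$, set

$$K_i(s,t)=\frac{1+a_ist}{1+s^2}. \tag{I1}$$

For fixed $t$, these possibly negative weights have sum $1$ and first moment $a_it$. Consequently

$$P(s_1,s_2,s_3)=\sum_t P(w=t)\prod_{i=1}^3K_i(s_i,t), \tag{I2}$$

because both sides give the same expectations to the eight monomials $1,x_i,x_ix_j,x_1x_2x_3$, which span all functions of the three variables. By Section 3, any star decomposition has exactly these parameters, up to complementation. So one exists if and only if all the weights (I1) are nonnegative.

Fix $x_i=s$. By (I2), the resulting $2\times2$ slice of the table $P$ is $K_jDK_l^{\mathsf T}$, where $D$ is diagonal with entries $P(w=t)K_i(s,t)$. With values listed in increasing order, (I1) gives $\det K_j>0$ and $\det K_l>0$. The determinant of the slice therefore has the sign of $\det D$. Since $D$ has positive trace $P(x_i=s)$, its entries are nonnegative exactly when $\det D\ge0$. This proves:

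**Theorem 2.** *Three binary variables with strictly positive pairwise correlations are star decomposable if and only if all six $2\times2$ slices of their probability table have nonnegative determinant.*

To recover the original form, return to the values $0,1$. Let $p_i,p_{ij},p_{123}$ be the probabilities that the indicated variables all equal $1$, and let $\sigma_i$ be the standard deviation of $x_i$. Dividing the determinants of the slices $x_i=1$ and $x_i=0$ by $p_i$ and $1-p_i$, respectively, gives the two numbers $P(x_i=s)\operatorname{Cov}(x_j,x_l\mid x_i=s)$. The first is $p_{123}-p_{ij}p_{il}/p_i$. By the law of total covariance and (3), their sum is $\sigma_j\sigma_l(\rho_{jl}-\rho_{ij}\rho_{il})$. Their nonnegativity is thus inequality (17) of Pearl and Tarsi (1986).

## Appendix II: A Sharper Analysis of the Merging Procedure

Consider a call with $a$ and $b$ pieces on its two sides and $c$ children at its new root. Its own cost is $O(ab)$, and

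$$1\le a,b\le c\le a+b\le 2k.$$

Put

$$\lambda=\frac{4k}{1+\ln 2k},\qquad g(t)=\lambda t\ln t-t(t-1). \tag{II1}$$

Since $t/(1+\ln t)$ is increasing for $t\ge1$, we have $g'(t)=\lambda(1+\ln t)-2t+1>0$ on $[1,2k]$. As $g(1)=0$, the function $g$ is also nonnegative there. Convexity of $t\ln t$ gives

$$g(c)\le g(a+b)\le g(a)+g(b)+\lambda(a+b)\ln2-2ab,$$

and hence

$$2ab\le 2\lambda c+g(a)+g(b)-g(c). \tag{II2}$$

Sum (II2) over all calls in the entire construction. If $a=1$, then $g(a)=0$. If $a\ge2$, the call has removed a root with $a$ children, and its term $g(a)$ cancels the term $-g(a)$ of the call that created that root. The same holds for $b$, and no node is removed twice. The terms involving $g$ therefore have sum at most $0$.

By the edge count in Section 4, $\sum c\le2n\lceil\log_2n\rceil$. Hence $\sum ab\le2\lambda n\lceil\log_2n\rceil$, which gives:

**Theorem 3.** *Under the hypotheses of Theorem 1, the same reconstruction takes $O(kn\log_k n)$ steps.*

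This is the order of the lower bound of King *et al.* (2003) for reconstructing a tree from leaf-distance queries.
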